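\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,bm,hyperref}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{H\!\!}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathsf P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\hb}{\overline h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Uon}{U^{\rm on}}
\newcommand{\Uoff}{U^{\rm off}}

\begin{document}
\title{On the Price of Gradient Bias in Consensus Algorithms\\ with Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimax complexity of decentralized stochastic approximation (SA) with Markov samples and a non-gradient mean field. Wai (2020) showed that the squared norm of the mean field converges at the rate ${\cal O}(\log T/\sqrt T)$. Under weaker assumptions, we show that a variance reduced scheme attains ${\cal O}((\kappa^2\tau/T)^{2/3})$, where $\tau$ measures the mixing time and $\kappa\ge1$ measures the bias. Our main contribution is a matching lower bound for every level of bias. For small $\epsilon$, the number of iterations needed to bring the mean field to norm $\epsilon$ is, up to absolute constants,
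\[
\tau\,\min\{\kappa^2\sigma L\Delta\,\epsilon^{-3},\ \sigma^2M\Delta\,\epsilon^{-4}\}.
\]
Here $\sigma$ is the noise level, $L$ is the Lipschitz constant of the updates, and $M,\Delta$ are the normalized smoothness and initial gap of the potential. Bias therefore multiplies the cost of variance reduction by $\kappa^2$, until variance reduction ceases to help.
\end{abstract}

\section{Introduction}
In many multi-agent learning problems the data form one trajectory of a Markov chain, and the update available to the agents is not a gradient even on average. One only knows that its mean field $\hb$ is aligned with the gradient of a potential $V$, in the sense that $\ip{\hb}{\nabla V}\ge c_0\|\hb\|^2$ and $\|\nabla V\|^2\le d_0\|\hb\|^2$. Building on \cite{karimi}, Wai \cite[Theorem 1]{wai} proved that decentralized stochastic approximation (DSA) then drives $\EE\|\hb\|^2$ and the consensus error to zero at the rate ${\cal O}(\log T/\sqrt T)$.

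This paper asks for the best rate that these assumptions allow, and in particular for the cost of the bias $\kappa=\sqrt{d_0}/c_0$. To recognize a point with $\|\hb\|\lesssim\epsilon$, it suffices to estimate $\hb$ to accuracy $\epsilon$. To be sure of descending on $V$, one needs accuracy $\epsilon/\kappa$, which takes $\kappa^2$ times more samples. It is not clear in advance that every algorithm must pay this factor. Our contributions are the following.
\begin{itemize}
\item We show that a variance reduced DSA scheme converges at the rate ${\cal O}((\kappa^2\tau/T)^{2/3})$ on time varying graphs. The leading term does not depend on the network. The result needs neither the smoothness of $V$ nor the global heterogeneity bound of \cite{wai}.
\item We prove a lower bound that matches our upper bounds jointly in the accuracy, bias, mixing time, noise level, smoothness constants and initial gap, with no logarithmic loss. The hard instances satisfy all the assumptions of \cite{wai}. The algorithm may be randomized, communicate freely, and evaluate each new sample at many adaptively chosen points.
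\item We deduce that no guarantee which is uniform in $d_0$ can improve on $T^{-1/2}$, even though every sampled update is Lipschitz.
\end{itemize}

The closest results concern either gradients or independent samples. For centralized gradient problems on a Markov trajectory, Sun and Wei \cite{sunwei} obtain the complexity ${\cal O}(t_{\rm mix}\pi_{\min}^{-1/2}\epsilon^{-3})$, where $\pi_{\min}$ is the least stationary probability, and an $\epsilon^{-3}$ lower bound in terms of a hitting time. Peng \cite{peng} treats constrained gradient problems with a higher power of $t_{\rm mix}$. For non-gradient fields, SA-SPIDER \cite{dfmw} is centralized and uses independently drawn minibatches. Decentralized $\epsilon^{-3}$ bounds for unbiased independent gradients appear in \cite{dget,xin}. Other models of biased derivatives are studied in \cite{xu,shyam}. The exponent $\epsilon^{-3}$ for gradients is thus familiar \cite{spider,arjevani}. To our knowledge, no earlier result identifies the optimal dependence on $\kappa$, even for one agent with independent samples.

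Our upper bound combines known devices: the SARAH/SPIDER estimator \cite{sarah,spider}, batching along the chain \cite{dorfman,bez,sunwei}, repeated gossip \cite{ludesa,huang}, and the separation of the consensual part used in \cite{wai}. Our lower bound borrows the idea of a chain of hidden directions from \cite{carmon}, and that of switching the noise by a cutoff on the tail of the chain from \cite{arjevani}. The new ingredient is a non-gradient chain whose links are alternately narrow and wide cones.

\section{Decentralized SA Scheme}
There are $n$ agents, who start from a common point $\theta^{(0)}\in\RR^d$ and seek a stationary point of a $C^1$ potential $V$ with $V^\star=\inf V>-\infty$. At iteration $t$ they may average one vector with their neighbors, using a deterministic matrix $\bm A^{(t)}$ supported on the current graph.
\begin{Assumption}\label{h:graph}
Each $\bm A^{(t)}$ is doubly stochastic. There are an integer $B\ge1$ and $\rho\in(0,1]$ such that $\|\bm A^{(t+B-1)}\cdots\bm A^{(t)}-\frac1n{\bf 1}{\bf 1}^\top\|_2\le1-\rho$ for all $t$.
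\end{Assumption}
Each iteration also reveals the next state $X^t\in{\sf X}$ of a Markov chain with kernel $\PP$, invariant law $\mu$ and arbitrary initial law. Agent $i$ can evaluate its local update $\cH_i(\cdot\,;X^t)$. Put
\[
h_i(\theta)=\int\cH_i(\theta;x)\mu(dx),\qquad \hb=\frac1n\sum_ih_i,\qquad \overline\cH=\frac1n\sum_i\cH_i .
\]
\begin{Assumption}\label{h:bias}
There are $c_0>0$ and $d_0\ge c_0^2$ such that $\ip{\hb}{\nabla V}\ge c_0\|\hb\|^2$ and $\|\nabla V\|^2\le d_0\|\hb\|^2$ on $\RR^d$.
\end{Assumption}
\begin{Assumption}\label{h:lip}
Every map $\cH_i(\cdot\,;x)$ is $L$-Lipschitz.
\end{Assumption}
\begin{Assumption}\label{h:noise}
For all $\theta,x$, we have $\|\overline\cH(\theta;x)-\hb(\theta)\|\le\sigma$ and $\frac1n\sum_i\|\cH_i(\theta^{(0)};x)-\overline\cH(\theta^{(0)};x)\|^2\le\zeta^2$.
\end{Assumption}
\begin{Assumption}\label{h:poisson}
There are measurable solutions of $\widehat\cH_i-\PP\widehat\cH_i=\cH_i-h_i$ and an integer $\tau\ge1$ such that every $\widehat\cH_i(\cdot\,;x)$ is $\tau L$-Lipschitz and $\|\frac1n\sum_i\widehat\cH_i\|\le\tau\sigma$.
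\end{Assumption}
For a uniformly ergodic chain, H\ref{h:poisson} follows from H\ref{h:lip} and H\ref{h:noise} with $\tau=4t_{\rm mix}$. Indeed, take $\widehat\cH_i=\sum_{t\ge0}\PP^t(\cH_i-h_i)$ and use $\sum_t\sup_x\|\PP^t(x,\cdot)-\mu\|_{\rm TV}\le2t_{\rm mix}$. The last assumption is optional.
\begin{Assumption}\label{h:smooth}
The gradient $\nabla V$ is $L_V$-Lipschitz.
\end{Assumption}
These conditions ask no more than \cite{wai}. H\ref{h:poisson} is the Poisson assumption of that paper, together with the boundedness and Lipschitz estimates used in the proof of its Lemma 3. The bound by $\zeta$ is its heterogeneity assumption, required here only at the initial point.

Throughout, $L,\sigma>0$, and we use the normalized constants
\[
\kappa=\sqrt{d_0}/c_0,\qquad M=L_V/c_0,\qquad \Delta\ge(V(\theta^{(0)})-V^\star)/c_0,\quad\Delta>0.
\]
The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants.

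The scheme has a step size $\gamma$, a period $q$ and batch sizes $N,b$. It runs in rounds $r=0,\dots,R-1$ from $\theta_i^{(0)}=\theta^{(0)}$, and each round has two parts.
\begin{enumerate}
\item \emph{Sampling.} This part lasts $N$ iterations if $q$ divides $r$, and $b$ iterations otherwise. Let $G_i^{(r)}(\theta)$ be the average of $\cH_i(\theta;X^t)$ over these iterations. Agent $i$ computes
\begin{equation}\label{eq:scheme}
y_i^{(r)}=\begin{cases}G_i^{(r)}(\theta_i^{(r)}),& q\mid r,\\
y_i^{(r-1)}+G_i^{(r)}(\theta_i^{(r)})-G_i^{(r)}(\theta_i^{(r-1)}),&\text{otherwise.}\end{cases}
\end{equation}
\item \emph{Consensus.} Starting from $\theta_i^{(r)}-\gamma y_i^{(r)}$, the agents average for $\ell$ iterations and call the result $\theta_i^{(r+1)}$. Samples arriving meanwhile are discarded.
\end{enumerate}
Given a total budget of $T$ iterations, we take
\begin{equation}\label{eq:ell}
\ell=B\big\lceil2\rho^{-1}\log\big(32(1+\kappa\gamma L)T\big)\big\rceil .
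\end{equation}
For $n=1$ we may take $\ell=0$. As in \cite{wai}, $T$ bounds both the number of samples and the number of communication steps. Unlike the scheme there, ours evaluates a sample at up to two points and is tuned to the horizon.

Two examples illustrate $\kappa$. For decentralized SGD with ergodic data, $\hb=\nabla V$ and $\kappa=1$. If $\hb(\theta)=\bm P(\theta)\nabla V(\theta)$, where $\bm P(\theta)$ is symmetric with spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, then H\ref{h:bias} holds with $\kappa=\lambda_+/\lambda_-$.

\section{Finite-Time Analysis of DSA}
Let $\theta_c^{(r)}=\frac1n\sum_i\theta_i^{(r)}$. The agents return the iterates of an independent round $\hat r$, uniform on $\{0,\dots,R-1\}$.

\begin{Theorem}\label{thm:up}
Assume H\ref{h:graph}--H\ref{h:poisson}. In each case below, the scheme uses at most $T$ iterations and
\[
\EE\|\hb(\theta_c^{(\hat r)})\|^2\le C\,\Xi,\qquad
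\frac1n\sum_i\EE\|\theta_i^{(\hat r)}-\theta_c^{(\hat r)}\|^2\le\frac{C\,\Xi}{(\kappa LT)^2}.
\]
(a) Let $T\ge8(\tau+\ell)$, $\gamma=1/(64\kappa L)$, $b=q\tau$, $N=q^2\tau$ and $R=\lfloor T/(4b+2\ell)\rfloor$, where $q=\max\{1,\lfloor q_0\rfloor\}$ and $q_0=\min\{(\kappa\sigma^2T/(\tau L\Delta))^{1/3},(T/(8\tau))^{1/2}\}$. Then
\[
\Xi=\Big(\frac{\kappa^2\tau\sigma L\Delta}{T}\Big)^{2/3}+\frac{\kappa^2\tau\sigma^2+\kappa L\Delta(\tau+\ell)}{T}+\frac{\zeta^2}{T^4}.
\]
(b) Assume also H\ref{h:smooth}. Let $q=1$, $\gamma=1/(6M)$, $T\ge N+\ell$ and $R=\lfloor T/(N+\ell)\rfloor$. Then
\[
\Xi=\frac{M\Delta(N+\ell)}{T}+\frac{\tau\sigma^2}{N}+\frac{\kappa^2\tau^2\sigma^2}{N^2}+\frac{\zeta^2}{T^4}.
\]
\end{Theorem}
By part (a) and H\ref{h:bias}, $\EE\|\nabla V\|^2={\cal O}(T^{-2/3})$, and the expected consensus error is ${\cal O}(T^{-4/3})$. The bounds in \cite{wai} for these two quantities are ${\cal O}(\log T/\sqrt T)$.

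For the converse, a \emph{$Q$-query algorithm} is any randomized procedure of the following kind. It knows $\PP$ and all the constants. At iteration $t=1,\dots,T$ it observes $X^t$ and makes at most $Q$ adaptive evaluations of the maps $\cH_i(\cdot\,;X^t)$, at arbitrary points. It has no other access to the $\cH_i$ or to $V$, and finally outputs a point $\hat\theta$. Memory, computation and communication are unrestricted. The scheme of \cite{wai} has $Q=n$, and ours has $Q=2n$. Define
\[
T_\star(\epsilon)=\tau\min\Big\{\frac{\kappa^2\sigma L\Delta}{\epsilon^3},\frac{\sigma^2M\Delta}{\epsilon^4}\Big\},\qquad
\epsilon_0=\min\Big\{\frac\sigma\kappa,\frac{L\Delta}{\sigma},\frac{\sqrt{M\Delta}}{\kappa}\Big\}.
\]

\begin{Theorem}\label{thm:low}
There is an absolute $c>0$ with the following property. Fix $\kappa\ge1$, positive $c_0,L,M,\sigma,\Delta$ and positive integers $n,\tau,Q$. Let $0<\epsilon\le c\epsilon_0$ and $1\le T\le cT_\star(\epsilon)$. There are a dimension $d$ and a finite, irreducible, aperiodic chain such that, for every $Q$-query algorithm, some instance satisfying H\ref{h:bias}--H\ref{h:smooth} with these constants and $\zeta=0$ has
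\[
\EE\|\hb(\hat\theta)\|^2\ge2\epsilon^2 .
\]
\end{Theorem}

\begin{Corollary}\label{cor}
Under H\ref{h:graph}--H\ref{h:smooth} and for $\epsilon\le c\epsilon_0$, reaching $\EE\|\hb\|^2\le\epsilon^2$ takes more than $cT_\star(\epsilon)$ iterations in the worst case. One of the tunings in Theorem~\ref{thm:up} reaches it as soon as
\[
T\ge C\Big\{T_\star(\epsilon)\Big(1+\frac{\ell\epsilon}{\tau\sigma}\Big)+\sqrt{\zeta/\epsilon}\Big\}.
\]
\end{Corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:low}. If the first entry in $T_\star$ is the smaller one, use part (a). Its terms of order $1/T$, and its condition on $T$, are covered because $\epsilon\le\min\{\sigma,L\Delta/\sigma\}$. Otherwise use part (b) with $N=\lceil C'\tau\sigma^2/\epsilon^2\rceil$ for a large absolute $C'$, together with $\kappa\epsilon\le\sigma$ and $\epsilon^2\le M\Delta$.
\end{proof}

For one agent the two bounds match for all $\epsilon\le c\epsilon_0$. For any fixed network they match for all small $\epsilon$, since $\ell$ is logarithmic in $T$. In particular, under these assumptions there is no worst-case speedup in $n$.

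The two regimes meet at $\kappa^2=M\sigma/(L\epsilon)$. This value of $\kappa$ is admissible in Theorem~\ref{thm:low} for all small $\epsilon$. Hence any guarantee that is uniform in $d_0$ needs $\Omega(\tau\sigma^2M\Delta\epsilon^{-4})$ iterations, which corresponds to the rate $T^{-1/2}$.

\subsection{Proof of Theorem~\ref{thm:up}}
For a stacked vector $\bm z=(z_1,\dots,z_n)$, write $\|\bm z\|_n^2=\frac1n\sum_i\|z_i\|^2$, let $z_c$ be the average of its blocks, and let $\bm z_o=(z_i-z_c)_i$. By H\ref{h:graph},
\[
\theta_c^{(r+1)}=\theta_c^{(r)}-\gamma y_c^{(r)} .
\]
All iterates are bounded by deterministic constants, by H\ref{h:lip} and H\ref{h:noise}. Put $D=\max_{r\le R}\|\bm\theta_o^{(r)}\|_n$ and $e^{(r)}=y_c^{(r)}-\hb(\theta_c^{(r)})$, and define the finite quantities
\[
{\sf H}=\EE\|\hb(\theta_c^{(\hat r)})\|^2,\quad{\sf Y}=\EE\|y_c^{(\hat r)}\|^2,\quad{\sf E}=\EE\|e^{(\hat r)}\|^2,\quad{\sf D}=\kappa^2L^2\,\EE D^2 .
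\]
The next two lemmas bound the consensus error and the estimation error in terms of the motion of the consensual part.
\begin{Lemma}\label{lem:cons}
If $R\le T$, then ${\sf D}\le10^{-5}T^{-2}(\zeta^2T^{-2}+{\sf Y})$.
\end{Lemma}
\begin{Lemma}\label{lem:est}
If $b=q\tau$ and $N=q^2\tau$, then $\kappa^2{\sf E}\le12\kappa^2\sigma^2/q^2+192(\kappa\gamma L)^2{\sf Y}+795\,{\sf D}$.
\end{Lemma}
By Lemma~\ref{lem:cons}, it suffices to check the budget and to show ${\sf H}+{\sf Y}\lesssim\Xi$.

\paragraph{Part (a).} We have $b\le N\le T/8$ and $2b+\ell\le T/2$. Thus $R\ge T/(8b+4\ell)$, and the scheme uses at most $R(2b+\ell)+N\le T$ iterations.

Fix a round and drop its index. For $s\in[0,1]$, let $h_s=\hb(\theta_c-s\gamma y_c)$. Then $\|y_c-h_s\|\le\|e\|+\gamma L\|y_c\|$. By H\ref{h:bias} and $\kappa\ge1$,
\begin{align*}
c_0^{-1}\ip{\nabla V(\theta_c-s\gamma y_c)}{y_c}
&\ge\|h_s\|^2-\kappa\|h_s\|\|y_c-h_s\|
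\ge\tfrac12\|h_s\|^2-\tfrac{\kappa^2}2\|y_c-h_s\|^2\\
&\ge\tfrac14\|y_c\|^2-\kappa^2\|y_c-h_s\|^2 .
\end{align*}
Integrating over $s$ and summing over the rounds gives
\[
\big(\tfrac14-2(\kappa\gamma L)^2\big){\sf Y}\le\frac{\Delta}{\gamma R}+2\kappa^2{\sf E}.
\]
Insert Lemmas~\ref{lem:cons} and~\ref{lem:est}. Since $\frac14-\frac{386}{4096}-\frac{1590}{10^5}>\frac18$ and ${\sf H}\le2{\sf Y}+2{\sf E}$, we obtain
\[
{\sf H}+{\sf Y}\lesssim\frac{\kappa L\Delta(q\tau+\ell)}{T}+\frac{\kappa^2\sigma^2}{q^2}+\frac{\zeta^2}{T^4}.
\]
The bounds $q_0/2\le q\le1+q_0$ finish this part.

\paragraph{Part (b).} The budget holds by the choice of $R$. In each round, $y_c$ is within $LD$ of $\hb(\theta_c)+\nu$, where $\nu=\frac1n\sum_iG_i(\theta_c)-\hb(\theta_c)$. Given the past, Lemma~\ref{lem:batch} in Appendix~\ref{app:aux} shows that $\nu$ has mean of norm at most $2\tau\sigma/N$ and second moment at most $4\tau\sigma^2/N$. It follows that
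\[
{\sf Y}\le3{\sf H}+12\tau\sigma^2/N+3{\sf D}.
\]
Moreover, H\ref{h:bias} and Young's inequality give
\[
c_0^{-1}\EE\ip{\nabla V(\theta_c)}{y_c}\ge\tfrac12\EE\|\hb(\theta_c)\|^2-4\kappa^2\tau^2\sigma^2/N^2-{\sf D}.
\]
Summing the descent inequality implied by H\ref{h:smooth}, with $M\gamma/2=1/12$, yields
\[
\tfrac14{\sf H}\le\frac{\Delta}{\gamma R}+\frac{\tau\sigma^2}N+\frac{4\kappa^2\tau^2\sigma^2}{N^2}+\tfrac54{\sf D}.
\]
Lemma~\ref{lem:cons} and the bound on ${\sf Y}$ absorb ${\sf D}$, and ${\sf H}+{\sf Y}\lesssim\Xi$ follows.\qed

\subsection{Proof of Theorem~\ref{thm:low}}
The construction starts from a constant field in a hidden direction $v$. Every trajectory of this field eventually enters a cone of aperture $1/p$ around $v$, and this is certified by a potential with bias of order $p$. To name a point of the cone, however, an algorithm must learn $v$ to accuracy $1/p$. We place such \emph{gates} in series, so that entering one cone switches on the next field.

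The noise that masks the next direction must be switched on as well. Doing so across the thin boundary of a narrow cone would multiply its Lipschitz constant by $p$. We avoid this loss by placing a wide, noiseless gate after each narrow one.

Fix integers $K,m\ge1$ and a real $p\ge4$. Points are $\bm z=(z_1,\dots,z_{2K})$ with $z_k\in\RR^{1+m}$, and $z_k'$ denotes the last $m$ coordinates of $z_k$. Let $p_k=p$ for odd $k$ and $p_k=4$ for even $k$. Given $u_k\in\{\pm m^{-1/2}\}^m$, define the unit vectors
\[
v_k=\Big(\sqrt{1-16/p_k^2},\ \frac4{p_k}u_k\Big).
\]
Gate $k$ is \emph{open} at $\bm z$ if $\ip{u_k}{z_k'}>\|z_k'\|/8$, and \emph{closed} otherwise. A \emph{noise array} is a family $\xi=(\xi_k)_{k\ \rm odd}$ of vectors in $\RR^{1+m}$.

\begin{Lemma}\label{lem:hard}
There is an absolute $C_1\ge1$ such that, for each choice of $(u_k)$, one can define a field $g$, a potential $\Phi$ and a field $\cN(\cdot\,;\xi)$ with the following properties.
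\begin{enumerate}
\item[(i)] We have $\ip g{\nabla\Phi}\ge\|g\|^2$ and $\|\nabla\Phi\|\le368p\|g\|$. If $p=4$, then $g=\nabla\Phi$.
\item[(ii)] The field $g$ is $C_1p$-Lipschitz, $\nabla\Phi$ is $C_1p^2$-Lipschitz, and $\Phi(0)-\inf\Phi\le C_1K$. Either $g$ or $g-{\rm id}$ is bounded by $C_1\sqrt K$.
\item[(iii)] The field $\cN$ is linear in $\xi$. If all $\|\xi_k\|\le1$, it is bounded by $C_1$ and is $C_1$-Lipschitz in $\bm z$.
\item[(iv)] If gate $2K$ is closed at $\bm z$, then $\|g(\bm z)\|\ge1/C_1$.
\item[(v)] For odd $k$ and $s>0$, there is a fixed, everywhere defined function $g^{[k]}$ of $\bm z$, $(u_j,\xi_j)_{j<k}$ and $v_k-s\xi_k$ that equals $g(\bm z)+s\cN(\bm z;\xi)$ whenever gates $k,\dots,2K$ are closed at $\bm z$.
\end{enumerate}
\end{Lemma}

Let $\nu_m$ be the law of $(0,\omega_1,\dots,\omega_m)/\sqrt m$, where the $\omega_j$ are independent with density $\cos^2(\pi\omega/2)$ on $[-1,1]$. This law is symmetric and supported in the unit ball.
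\begin{Lemma}\label{lem:info}
Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$ and $v=(\sqrt{1-16/p^2},4u/p)$. Suppose that $z'\in\RR^m$ is computed from independent randomness and at most $(ps/(2048\pi))^2$ observations $v-s\xi^{(j)}$, where the $\xi^{(j)}\sim\nu_m$ are independent of each other and of $u$. Then $\Pr(\ip u{z'}>\|z'\|/8)\le2\exp(-2m/512^2)$.
\end{Lemma}

\paragraph{The instance.} Take $\theta^{(0)}=0$ and set
\[
p=\max\Big\{4,\frac\kappa{368}\Big\},\quad\lambda=2C_1\epsilon,\quad s=\frac{\sigma}{C_1\lambda},\quad w=\max\Big\{\frac{2\sigma}L,\frac{C_1p^2\lambda}M\Big\},
\]
\[
K=\Big\lfloor\frac\Delta{C_1\lambda w}\Big\rfloor,\qquad N_0=\Big\lfloor\Big(\frac{ps}{2048\pi}\Big)^2\Big\rfloor .
\]
Note that $\kappa/368\le p\le4\kappa$. For small $c$, the condition $\epsilon\le c\epsilon_0$ gives $K,N_0\ge1$ and $C_1p\lambda\le\sigma$. Hence
\[
\tau KN_0\gtrsim\frac{\tau\sigma^2\Delta}{\epsilon^3}\cdot\frac{p^2}w\gtrsim T_\star(\epsilon),
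\]
and we may assume $T\le\tau KN_0/4$. Choose $m$ with $4K(QT+1)\exp(-2m/512^2)\le1/8$, and let $d=2K(m+1)$.

Let $\mu$ be uniform on ${\sf X}=\{1,\dots,8T^2\}\times\{\pm1\}$. We call the first component of a state its label. The chain starts from $\mu$. At each step it is redrawn from $\mu$ with probability $1/\tau$, and otherwise stays in place.

Choose the $u_k$ independently and uniformly. For each label $j$, choose independently an array $\xi(j,1)$ with independent entries of law $\nu_m$, and put $\xi(j,-1)=-\xi(j,1)$. For all agents define
\[
\cH_i(\theta;x)=\lambda\big\{g(\theta/w)+s\cN(\theta/w;\xi(x))\big\},\qquad V(\theta)=c_0\lambda w\,\Phi(\theta/w).
\]

Every realization is admissible. By symmetry, $\hb(\theta)=\lambda g(\theta/w)$. Properties (i) and (ii) give H\ref{h:bias}, H\ref{h:smooth} and the bound $\Delta$ on the initial gap. The Lipschitz constant of $\cH_i$ is at most $(C_1p\lambda+\sigma)/w\le L$. By (iii), H\ref{h:noise} holds with $\zeta=0$, and H\ref{h:poisson} holds with $\widehat\cH_i=\tau(\cH_i-h_i)$. The heterogeneity assumption of \cite{wai} also holds, with its constant $\sigma_o=L+2n(\sigma+C_1\sqrt{L\Delta})$, by the last claim of (ii) and $\lambda^2K\le L\Delta$.

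\paragraph{Progress of an algorithm.} Count $X^1$ as the first draw. By Markov's inequality, more than $KN_0$ draws occur up to time $T$ with probability at most $T/(\tau KN_0)\le1/4$. Two draws share a label with probability at most $1/8$. Condition on a history of the chain for which neither event occurs. The arrays attached to the successive draws then have independent entries of law $\nu_m$, independent of $(u_k)$.

Group the draws into consecutive phases of $N_0$ draws, indexed by $k=1,3,\dots,2K-1$. Consider a surrogate run of the algorithm in which a query $\theta$ in phase $k$ is answered by $\lambda g^{[k]}$, evaluated at $\theta/w$ and the current array. Regard the output as one more query in the last phase that is reached.

In this run, a query in phase $k$ is a function of three things: the algorithm's own randomness, the vectors $u_j$ and noise entries with index $j<k$, and at most $N_0$ observations $v_k-s\xi_k$. Lemma~\ref{lem:info} therefore applies to gate $k$. It also applies, with no observations, to each later gate. By a union bound, with probability at least $7/8$, every query in every phase $k$ has gates $k,\dots,2K$ closed.

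On that event, property (v) and induction on the queries show that the true and surrogate runs coincide. In particular, gate $2K$ is closed at $\hat\theta/w$, and (iv) gives $\|\hb(\hat\theta)\|\ge2\epsilon$. Altogether this has probability at least $1/2$. So $\EE\|\hb(\hat\theta)\|^2\ge2\epsilon^2$ on average over the instances, and hence for one of them.\qed

\section{Conclusions}
We have improved the ${\cal O}(\log T/\sqrt T)$ rate for biased DSA with Markov samples to ${\cal O}(T^{-2/3})$, and identified the leading term of the minimax complexity up to absolute constants, including its dependence on the bias. We do not claim that the lower order network term is optimal. The lower bound uses a dimension that grows as $\epsilon$ decreases, and it concerns algorithms that evaluate only the current sample. Fixed dimension, replay of stored samples and state-controlled chains are not covered.

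\appendix
\section{Proof of Lemma~\ref{lem:cons}}
Let $\delta_j=\|\bm\theta^{(j)}-\bm\theta^{(j-1)}\|_n$ and $Y^2=\frac1R\sum_{r<R}\|y_c^{(r)}\|^2$. The consensual part and the consensus error are orthogonal, so
\begin{equation}\label{eq:delta}
\delta_j^2\le\gamma^2\|y_c^{(j-1)}\|^2+4D^2 .
\end{equation}
Let $r_0=q\lfloor r/q\rfloor$. Unroll \eqref{eq:scheme} back to round $r_0$, and compare $G_i^{(r_0)}(\theta_i^{(r_0)})$ with $G_i^{(r_0)}(\theta^{(0)})$. By H\ref{h:lip} and H\ref{h:noise},
\[
\|\bm y_o^{(r)}\|_n\le\zeta+L\sum_{j=1}^r\delta_j\le\zeta+LT(\gamma Y+2D).
\]
Put $\Lambda=1+\kappa\gamma L$. By H\ref{h:graph} and \eqref{eq:ell}, each consensus part contracts the consensus error by a factor of at most $\eta=(32\Lambda T)^{-2}$. Since $\bm\theta_o^{(0)}=0$,
\[
D\le\eta\{(1+2\gamma LT)D+\gamma\zeta+\gamma^2LTY\}.
\]
As $\eta(1+2\gamma LT)\le1/2$, we get $\kappa LD\le2\eta(\Lambda\zeta+\Lambda^2TY)\le(\zeta/T+Y)/(512T)$. Square and take expectations.\qed

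\section{Proof of Lemma~\ref{lem:est}}
With $r_0$ as above, define
\[
\nu=\frac1n\sum_i(G_i^{(r_0)}-h_i)(\theta_c^{(r_0)}),\qquad
\varepsilon_j=\frac1n\sum_i\big\{(G_i^{(j)}-h_i)(\theta_i^{(j)})-(G_i^{(j)}-h_i)(\theta_i^{(j-1)})\big\}.
\]
Unrolling \eqref{eq:scheme} gives
\[
y_c^{(r)}=\frac1n\sum_ih_i(\theta_i^{(r)})+\frac1n\sum_i(G_i^{(r_0)}-h_i)(\theta_i^{(r_0)})+\sum_{j=r_0+1}^r\varepsilon_j .
\]
Therefore $\|e^{(r)}\|\le\|\nu\|+\|\sum_j\varepsilon_j\|+3LD$. Lemma~\ref{lem:batch} with $\Gamma=\sigma$ gives $\EE\|\nu\|^2\le4\sigma^2/q^2$.

Condition on the past at the start of round $j$. By H\ref{h:lip} and H\ref{h:poisson}, Lemma~\ref{lem:batch} applies to $\varepsilon_j$ with $\Gamma=2L\delta_j$. Its conditional mean thus has norm at most $4L\delta_j/q$, and its conditional second moment is at most $16L^2\delta_j^2/q$. Split $\sum_j\varepsilon_j$ into a martingale and a sum of at most $q$ conditional means. This gives
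\[
\EE\Big\|\sum_{j=r_0+1}^r\varepsilon_j\Big\|^2\le\frac{64L^2}q\sum_{j=r_0+1}^r\EE\delta_j^2 .
\]
Each $j$ occurs for at most $q$ values of $r$. Averaging over $r$ and using \eqref{eq:delta},
\[
{\sf E}\le3\big\{4\sigma^2/q^2+64L^2\gamma^2{\sf Y}+(256+9)L^2\EE D^2\big\}.
\]
Multiplying by $\kappa^2$ proves the lemma.\qed

\section{Proof of Lemma~\ref{lem:hard}}
Write $\cl(t)=\min\{1,\max\{0,t\}\}$ and $\hat z=z/\|z\|$, with $\hat0=0$. Steps 1--3 construct $g$ and $\Phi$ for $p>4$. Step 4 treats $p=4$, which is needed only to cover bounded $\kappa$. Step 5 constructs the noise in both cases.

\paragraph{Step 1: one cone.} In Steps 1 and 2, $z$ is a single block and we drop the index from $p_k,u_k,v_k$. Let $z_\perp=z-\ip vzv$ and
\[
W(z)=\sqrt{1+p^2\|z_\perp\|^2}-1-\ip vz .
\]
This function is convex, vanishes at $0$, and has a $p^2$-Lipschitz gradient. Moreover,
\begin{equation}\label{eq:W}
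\ip{\nabla W}v=-1,\quad1\le\|\nabla W\|\le2p,\quad-\|z\|\le W\le2p\|z\|,\quad\ip{\nabla W}z\ge W.
\end{equation}
We claim that
\begin{equation}\label{eq:cone}
W(z)<\|z\|-1\quad\Longrightarrow\quad\|\hat z-v\|<2/p\quad\Longrightarrow\quad\text{the gate is open.}
\end{equation}
The first condition forces $z\ne0$ and $p\sin\vartheta<1+\cos\vartheta$, where $\vartheta$ is the angle between $z$ and $v$. Hence $\tan(\vartheta/2)<1/p$, which gives the second condition. That in turn gives $\|\hat z'-4u/p\|<2/p$, so $\ip u{\hat z'}>2/p>\|\hat z'\|/3$.

\paragraph{Step 2: the two modes of a gate.} Let $a(t)=\cl(t+8)$ and $\varrho(t)=\min\{\cl(pt),\cl(6-t)\}$. Define
\[
\Uon(z)=\int_{-\infty}^{W(z)}a,\qquad\Uoff(z)=9+\int_0^{\|z\|}\varrho+\int_{-\infty}^{W(z)}\cl .
\]
Since $a-\cl\ge0$ has integral $8$, we have $1\le\Uoff-\Uon\le15$. Both functions are nonnegative and ${\cal O}(p)$-Lipschitz, with ${\cal O}(p^2)$-Lipschitz gradients.

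The field of an active gate will be $-a(W)v$. The field of an inactive gate is
\[
F=(F_1+F_2)\hat z+F_3\frac{\nabla W}{\|\nabla W\|},
\]
where, with $\eta=\cl(W-\|z\|+2)$,
\[
F_1=\varrho(\|z\|),\qquad F_2=\eta\cl(\|z\|-4),\qquad F_3=(1-\eta)\cl(W).
\]
It has the following five properties.

(F1) \emph{If the gate is closed, then $F=\{\varrho(\|z\|)+\cl(\|z\|-4)\}\hat z$, which does not involve $v$. If $W\le-6$, then $F=\nabla\Uoff=0$.} In the first case $\eta=1$ by \eqref{eq:cone}. In the second, $\|z\|\ge6$ and $\eta=\cl(W)=0$.

(F2) \emph{We have $\|F\|\le2$ and $\ip F{\nabla\Uoff}\ge\|F\|^2/4$.} The first claim follows from $F_1\le1$ and $F_2+F_3\le1$. Next, $\nabla\Uoff=F_1\hat z+\cl(W)\nabla W$. By \eqref{eq:W}, $\ip{\hat z}{\nabla W}\ge0$ whenever $\cl(W)>0$. If $F_2>0$, then $\|z\|>4$ and $W>\|z\|-2$, so $\cl(W)=1$ and $\ip{\hat z}{\nabla W}\ge1/2$. By Cauchy--Schwarz,
\[
\ip F{\nabla\Uoff}\ge F_1^2+\tfrac12F_2^2+F_3^2\ge\tfrac14(F_1+F_2+F_3)^2\ge\tfrac14\|F\|^2 .
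\]

(F3) \emph{We have $\|\nabla\Uoff\|\le5p\|F\|$.} The same sign observation gives $\|F\|^2\ge F_1^2+F_2^2+F_3^2$. If $\|z\|\le5$, then $\cl(W)\le\cl(2p\|z\|)\le2F_1$. If $\|z\|\ge5$, then $\cl(W)\le F_2+F_3$. In both cases $\cl(W)\le2\|F\|$, so $\|\nabla\Uoff\|\le(1+4p)\|F\|$.

(F4) \emph{We have $\ip F{\nabla W}\ge-1$ and $-\ip v{\nabla\Uoff}\ge-1$.} In each expression only the term containing $F_1$ can be negative, and $\ip{\hat z}{\nabla W}\ge-1$ by \eqref{eq:W}.

(F5) \emph{The field $F$ is ${\cal O}(p)$-Lipschitz.} This is clear for $F_1\hat z$, $F_2\hat z$ and $F_3$. The derivative of $\nabla W/\|\nabla W\|$ has norm at most $p^2/\|\nabla W\|$. Where $F_3>0$ we have $0<W<\|z\|-1$, so $\|z\|>1$, and \eqref{eq:cone} gives $\ip vz\ge7/8$. Then $W>0$ forces $p\|z_\perp\|\ge1$, and so $\|\nabla W\|\ge p/\sqrt2$ there.

\paragraph{Step 3: gates in series.} From now on a subscript $k$ on $W,F,\Uon,\Uoff$ denotes the object of gate $k$, evaluated at $z_k$. Put
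\[
\Psi_0=1,\qquad\Psi_k=\sin^2\big(\tfrac\pi2\cl(-6-W_k)\big).
\]
Let $\chi_k=\sqrt{\Psi_k(1-\Psi_k)}$ for $0\le k<2K$, and $\chi_{2K}=0$. For $1\le k<2K$ we have $\nabla\Psi_k=-\pi\chi_k\nabla W_k$. The functions $\sqrt{\Psi_k}$ and $\chi_k$ are ${\cal O}(p_k)$-Lipschitz. Define $\Phi=8\Phi_0$ and $g=(g_k)_k$ by
\[
\Phi_0=\sum_{k=1}^{2K}\big\{\Psi_{k-1}\Uon_k+(1-\Psi_{k-1})\Uoff_k\big\},
\]
\[
g_k=-\alpha_kv_k+(1-\Psi_{k-1})F_k,\qquad\alpha_k=\Psi_{k-1}a(W_k)+3\chi_k .
\]
The $k$th summand of $\Phi_0$ equals $\Uoff_k-\Psi_{k-1}(\Uoff_k-\Uon_k)$, and both factors of this product are bounded. Each summand and each $g_k$ involves only two adjacent blocks. Also, $g_k$ is bounded, $\Phi_0\ge0$ and $\Phi_0(0)\le18K$. Together with Step 2, these facts give (ii).

For (i), differentiate in block $k$:
\[
\nabla_k\Phi_0=\tilde\alpha_k\nabla W_k+(1-\Psi_{k-1})\nabla\Uoff_k,\qquad
\tilde\alpha_k=\Psi_{k-1}a(W_k)+\pi\chi_k(\Uoff_{k+1}-\Uon_{k+1}),
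\]
where the last term is absent for $k=2K$. Thus $\alpha_k\le\tilde\alpha_k\le16\alpha_k$. Let $\beta_k=(1-\Psi_{k-1})\|F_k\|$.

If $\chi_k>0$, then $F_k=\nabla\Uoff_k=0$ by (F1), and the expansions of $\ip{g_k}{\nabla_k\Phi_0}$ and $\|g_k\|^2$ have no cross terms. If $\chi_k=0$, the cross terms carry the factor $\Psi_{k-1}(1-\Psi_{k-1})a(W_k)\le\chi_{k-1}^2$. In both cases \eqref{eq:W}, (F2) and (F4) give
\[
\ip{g_k}{\nabla_k\Phi_0}\ge\alpha_k^2+\tfrac14\beta_k^2-2\chi_{k-1}^2,\qquad
\|g_k\|^2\ge\alpha_k^2+\beta_k^2-4\chi_{k-1}^2 .
\]
The losses are paid for by the preceding gate, because $\chi_0=0$ and $\chi_k^2\le\alpha_k^2/9$. With $\Sigma=\sum_k(\alpha_k^2+\beta_k^2)$, summing gives
\[
\ip g{\nabla\Phi_0}\ge\Sigma/4,\qquad\Sigma/2\le\|g\|^2\le2\Sigma .
\]
Hence $\ip g{\nabla\Phi}\ge\|g\|^2$. By (F3), $\|\nabla_k\Phi_0\|\le32p\alpha_k+5p\beta_k$. Therefore $\|\nabla\Phi_0\|^2\le1049p^2\Sigma\le(46p)^2\|g\|^2$, which proves (i).

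If gate $2K$ is closed, then $W_{2K}\ge-1$. Let $k$ be the first index with $W_k>-7$. Then $\Psi_{k-1}=a(W_k)=1$, so $\|g_k\|=\alpha_k\ge1$. This proves (iv).

For Step 5, let $J_k(\bm z)\xi_k$ be the vector equal to $\Psi_{k-1}\xi_k$ in block $k$ and zero elsewhere.

\paragraph{Step 4: the case $p=4$.} Now $v_k=(0,u_k)$ for all $k$. Let
\[
{\sf r}(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad\omega_k=\ip{v_k}{{\sf r}(z_k)},\qquad\varphi(t)=\sin^2\big(\tfrac\pi2\cl(8t-1)\big).
\]
Put $\Psi_0=1$, $\Psi_k=\varphi(\omega_k)$, and
\[
\Phi=\sum_{k=1}^{2K}\big\{\tfrac12\|z_k\|^2-\Psi_{k-1}(1+\omega_k)\big\},\qquad g=\nabla\Phi,\qquad
J_k\xi_k=\nabla\big[\Psi_{k-1}\ip{\xi_k}{{\sf r}(z_k)}\big].
\]
The maps ${\sf r}$ and $\varphi$ are bounded and have bounded, Lipschitz derivatives, with absolute constants. So (i) and (ii) hold. We also have $0\le\varphi'\le\min\{4\pi,8\pi\sqrt\varphi\}$. At a closed gate $\omega_k\le1/8$, so $\Psi_k$ and its gradient vanish.

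For (iv), take the first $k$ with $\omega_k<1/4$. Then $g_k=z_k-t\,{\sf r}'(z_k)v_k$ for some $t\in[1,27]$, where ${\sf r}'$ is the Jacobian. If $g_k=0$, then $tv_k=(1+\|z_k\|^2)^{3/2}z_k$. This forces $\|z_k\|>1/2$ and $\omega_k>1/4$. The norm $\|g_k\|$ is a continuous function of $(\|z_k\|,\ip{v_k}{z_k},t)$ that does not depend on $m$, and it is at least $1$ when $\|z_k\|\ge28$. By compactness, it is bounded below on $\{\omega_k\le1/4\}$ by a positive absolute constant.

\paragraph{Step 5: the noise.} Let $k$ be odd and $\|\xi_k\|\le1$. In both constructions $J_k\xi_k$ depends only on blocks $k-1,k$ and is supported on them. It has norm at most $C\sqrt{\Psi_{k-1}}$ and is $C$-Lipschitz. Also, $\sqrt{\Psi_j}$ is $C$-Lipschitz in $z_j$ for even $j$. These constants are free of $p$ because the even gates are wide. Define
\[
S_k=\Big(\sum_{j>k,\ j\ \rm even}\Psi_j\Big)^{1/2},\qquad
\cN(\bm z;\xi)=\sum_{k\ \rm odd}(1-S_k)_+\,J_k\xi_k .
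\]
Each $S_k$ is $C$-Lipschitz, and the summands of $\cN$ are supported on disjoint pairs of blocks. If $k_0$ is the least odd index with $S_{k_0}\le1$, then
\[
\sum_{k\ {\rm odd}:\ S_k\le1}\|J_k\xi_k\|^2\le C^2(\Psi_{k_0-1}+S_{k_0}^2)\le2C^2 .
\]
This bounds $\cN$. Now differentiate along a unit speed segment, which is possible almost everywhere. The terms in which the cutoffs are differentiated have bounded total norm by the last display. The other terms have bounded total norm because the pairs of blocks are disjoint. This proves (iii).

Finally, let $k$ be odd and suppose that gates $k,\dots,2K$ are closed. Then $\Psi_j=0$ for $j\ge k$. Hence $S_k=0$, $J_j=0$ for $j>k$, and the summands of $\cN$ with index below $k$ involve only $(u_j,\xi_j)_{j<k}$. Moreover,
\[
g=g^\circ-J_kv_k,
\]
where $g^\circ$ and $J_k$ are given by formulas involving only $\bm z$ and $u_1,\dots,u_{k-1}$. In Step 3 this follows from (F1), since $a(W_j)=1$ and $\chi_j=0$ for $j\ge k$. In Step 4 it follows by differentiating $\Phi$ term by term. Consequently $g+s\cN$ equals $-J_k(v_k-s\xi_k)$ plus an expression in $\bm z$ and $(u_j,\xi_j)_{j<k}$. This formula makes sense for all $\bm z$ and defines $g^{[k]}$, proving (v).\qed

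\section{Proof of Lemma~\ref{lem:info}}
After rescaling, each of the last $m$ coordinates of an observation equals $\pm\delta-\omega$. Here $\delta=4/(ps)$, the sign is that of the corresponding coordinate of $u$, and $\omega$ has density $f(\omega)=\cos^2(\pi\omega/2){\bf 1}_{[-1,1]}(\omega)$. The function $\sqrt f$ is absolutely continuous and $\int((\sqrt f)')^2=\pi^2/4$. Thus
\[
\int\big(\sqrt{f(\omega-\delta)}-\sqrt{f(\omega+\delta)}\big)^2d\omega\le\pi^2\delta^2 .
\]
This squared Hellinger distance is subadditive over independent observations, and its square root bounds the total variation distance. So, in a given coordinate, the two joint laws of the observations are within total variation distance $\pi\delta\cdot ps/(2048\pi)=1/512$.

Let $\mu_j$ be the posterior mean of $\sqrt m\,u_j$, where $u_j$ is the $j$th coordinate of $u$. The $\mu_j$ are independent, and $\EE\mu_j^2\le\EE|\mu_j|\le1/512$. By Hoeffding's inequality, $\frac1m\sum_j\mu_j^2\le1/256$ except with probability $\exp(-2m/512^2)$. In that case the posterior mean of $u$ has norm at most $1/16$.

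Given the observations and the independent randomness, $z'$ is fixed and the coordinates of $u$ are independent. The event in the lemma fails if $z'=0$. Otherwise, by Hoeffding's inequality again, $\ip u{z'}/\|z'\|$ exceeds its conditional mean by $1/16$ with probability at most $\exp(-m/512)$. Adding the two probabilities proves the lemma.\qed

\section{Auxiliary Lemma}\label{app:aux}
The following is a Poisson equation form of the usual batch bound, cf.\ \cite{dorfman,bez}.
\begin{Lemma}\label{lem:batch}
Let $\phi=\hat\phi-\PP\hat\phi$, where $\|\phi\|\le\Gamma$ and $\|\hat\phi\|\le\tau\Gamma$ on ${\sf X}$. From any initial state, $\bar\phi=\frac1b\sum_{t=1}^b\phi(X^t)$ satisfies $\|\EE\bar\phi\|\le2\tau\Gamma/b$ and $\EE\|\bar\phi\|^2\le4\tau\Gamma^2/b$.
\end{Lemma}
\begin{proof}
The sum $\sum_{j=j_0}^{j_1}\PP^j\phi=\PP^{j_0}\hat\phi-\PP^{j_1+1}\hat\phi$ has norm at most $2\tau\Gamma$. This gives the first claim. By the Markov property,
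\[
b^2\,\EE\|\bar\phi\|^2\le2\sum_{t=1}^b\EE\Big\langle\phi(X^t),\sum_{j=0}^{b-t}\PP^j\phi(X^t)\Big\rangle\le4b\tau\Gamma^2 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{karimi} B.~Karimi, B.~Miasojedow, E.~Moulines and H.-T.~Wai, ``Non-asymptotic analysis of biased stochastic approximation scheme,'' COLT, 2019.
\bibitem{wai} H.-T.~Wai, ``On the convergence of consensus algorithms with Markovian noise and gradient bias,'' arXiv:2008.07841, 2020.
\bibitem{sunwei} Z.~Sun and E.~Wei, ``Learning from a single Markovian trajectory: Optimality and variance reduction,'' available on OpenReview.
\bibitem{peng} Z.~Peng, ``Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization,'' arXiv:2607.25785, 2026.
\bibitem{dfmw} A.~Dieuleveut, G.~Fort, E.~Moulines and H.-T.~Wai, ``Stochastic approximation beyond gradient for signal processing and machine learning,'' arXiv:2302.11147, 2023.
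\bibitem{dget} H.~Sun, S.~Lu and M.~Hong, ``Improving the sample and communication complexity for decentralized non-convex optimization: A joint gradient estimation and tracking approach,'' arXiv:1910.05857, 2019.
\bibitem{xin} R.~Xin, U.~A.~Khan and S.~Kar, ``A hybrid variance-reduced method for decentralized stochastic non-convex optimization,'' arXiv:2102.06752, 2021.
\bibitem{xu} Q.~Xu, Y.~Liao, W.~Fan, X.~You and S.~Dian, ``Improved convergence for decentralized stochastic optimization with biased gradients,'' arXiv:2604.08236, 2026.
\bibitem{shyam} A.~Shyam and B.~Bullins, ``On the limits of biased derivative information for nonconvex stochastic optimization,'' arXiv:2606.19553, 2026.
\bibitem{spider} C.~Fang, C.~J.~Li, Z.~Lin and T.~Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path integrated differential estimator,'' NeurIPS, 2018.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C.~Duchi, D.~J.~Foster, N.~Srebro and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Mathematical Programming}, 2023.
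\bibitem{sarah} L.~M.~Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' ICML, 2017.
\bibitem{dorfman} R.~Dorfman and K.~Y.~Levy, ``Adapting to mixing time in stochastic optimization with Markovian data,'' ICML, 2022.
\bibitem{bez} A.~Beznosikov, S.~Samsonov, M.~Sheshukova, A.~Gasnikov, A.~Naumov and E.~Moulines, ``First order methods with Markovian noise: From acceleration to variational inequalities,'' NeurIPS, 2023.
\bibitem{ludesa} Y.~Lu and C.~De~Sa, ``Optimal complexity in decentralized training,'' ICML, 2021.
\bibitem{huang} X.~Huang and K.~Yuan, ``Optimal complexity in non-convex decentralized learning over time-varying networks,'' arXiv:2211.00533, 2022.
\bibitem{carmon} Y.~Carmon, J.~C.~Duchi, O.~Hinder and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Mathematical Programming}, 2020.
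\end{thebibliography}
\end{document}
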